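# Opinion dynamics with emergent collective memory: how a long memory lets a small minority freeze a society

Claude

*Autonomous unpublished manuscript*

## Abstract

A society can remember many pieces of news only if the relations between its members fade slowly. We ask what this costs in the model of Boschi, Cammarota and Kühn, keeping the imprint of each news item fixed. We add a fraction $f$ of agents who never change opinion and a constant slant of amplitude $\epsilon$ in the news, and compare $\phi=f+\epsilon^2$ with the forgetting rate $\gamma$. For an infinite society with noisy agents and news of bounded intensity, we prove that if $\phi$ exceeds a constant multiple of $\gamma$, the society splits into two rigid camps in a time $O(\phi^{-1}\log(2/\phi))$ and almost ceases to react to new items. If $\phi$ is below another multiple of $\gamma$, and the items are distinct, strong and long enough, the society follows the news for ever. For such news the tipping fraction is therefore of the order of the inverse memory time. We also treat $N$ agents in the scaling $\gamma\propto1/N$ of extensive storage capacity. With high probability, $n$ committed agents, where $N^{15/16}\le n\le N/2$, freeze almost everybody by time $(N/n)\log^2N$, and for an exponentially long time.

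**Keywords:** Opinion dynamics, Collective memory, Committed minority, Hebbian couplings

## 1. Introduction

Public opinion is exposed to two kinds of influence. One is the flow of news, which is loud and changes daily. The other is faint but constant, such as a few people who never revise their views, or a slight bias shared by all reports. Many models ask how large a constant influence must be to decide the outcome. In the naming game a committed minority takes over when it exceeds about 10% of the population [1]. In the convention model of [2] agents remember the last opinions they have heard, and the critical fraction grows with the length of this memory [3]. In the voter model a few zealots on each side suffice to prevent consensus [4]. In all these models the relations between agents are fixed.

Boschi, Cammarota and Kühn [5, 6] introduced a society in which the relations themselves carry the memory. Past agreement creates a positive coupling and past disagreement a negative one, so that news items are stored as in a Hopfield network. In [6] they found by a replica calculation that $N$ agents can store a number of items proportional to $N$. This requires a forgetting rate $\gamma$ of order $1/N$, while the imprint of each item stays of order one. Their calculation assumes that the society adopts every item it is shown.

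In this paper we ask whether a society with such a long memory keeps listening when a small constant influence is present. One might expect so. A committed minority starts with no ties to anybody, and an agent who follows unbiased news agrees with it only half of the time, so its ties should average out. We prove that this expectation fails. In an infinite society, a committed fraction of order $\gamma$, or a slant of order $\sqrt\gamma$, produces two rigid camps. For strong and distinct news items both orders are optimal. Memory of relations thus lowers the tipping fraction, whereas the memory of opinions in [2, 3] raises it.

It is known that Hebbian learning can feed on itself [7]. A signal that is held constant writes a single pattern into the couplings [5], and persistent retrieval of one pattern erases the others [8]. Mean-field calculations and simulations show that strong plasticity can arrest a random network [9] or imprint a faulty cue [10]. Here the constant influence is far weaker than the news, which initially dictates the state of the society. We know of no earlier tipping law for this situation.

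Our proofs treat the full dynamics, without freezing the couplings or using a Gaussian approximation. The starting point is that, despite the negative couplings, the infinite society is order preserving. From this we derive a bound on its susceptibility. The underlying idea, that additive noise prevents an ordered system from being persistently unstable, is familiar from one-dimensional diffusions [11]. We then combine the bound with the energy function of Dong and Hopfield [12].

The paper is organized as follows. In Sec. 2 we define the model and describe its order structure. In Sec. 3 we bound the susceptibility. In Sec. 4.1 we show when the society freezes, and in Sec. 4.2 when it keeps listening. In Sec. 5 we consider a finite society with extensive memory. The longer proofs are in the appendices.

## 2. The model

There are $N$ agents. Of these, $n=fN$ are *committed*, with $0\le f\le1/2$, and express fixed opinions $v_i=\pm1$, not necessarily all the same. Each remaining *free* agent has a preference $u_i$ and expresses the opinion $v_i=g(u_i)$, where $g=\mathrm{erf}$. Starting from $u_i(0)=0$,

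$$du_i=(-u_i+I_i+h_i)\,dt+\sigma\,dB_i,\qquad h_i=\sum_{j\ne i}J_{ij}v_j, \tag{1}$$

where $\sigma>0$ and the $B_i$ are independent Brownian motions. All pairs of agents are coupled by

$$J_{ij}(t)=\frac aN\int_0^te^{-\gamma(t-s)}v_i(s)v_j(s)\,ds. \tag{2}$$

We keep $a>0$ fixed and vary $\gamma\in[0,1]$. The extensive scaling of [6] is $a=J_0\gamma_0$ and $\gamma=\gamma_0/N$. The length of history held in memory at time $t$ is

$$\theta(t)=\int_0^te^{-\gamma s}ds,\qquad \tfrac12\min(t,1/\gamma)\le\theta(t)\le\min(t,1/\gamma).$$

The external signal is

$$I_i(t)=\epsilon\,\xi_i^0+\sum_{\mu\ge1}A_\mu(t)\,\xi_i^\mu,\qquad A_\mu\ge0,\quad\sum_\mu A_\mu\le I_0. \tag{3}$$

The $\xi_i^\mu$ are independent uniform signs, independent of the noise, and $\epsilon\in[0,1]$ is the *slant*. The *schedule* $(A_\mu)$ is deterministic and involves finitely many items in any bounded time. After conditioning on the order of presentation, this covers the news histories of [6], with their unequal intensities and frequencies.

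We speak of *fresh news* when $A_\mu=I_0$ on the slot $S_\mu=((\mu-1)\Delta_0,\mu\Delta_0]$ and $A_\mu=0$ elsewhere. With a slant, every fresh item is a heavily distorted copy of $\xi^0$, like the noisy cue studied in [6].

We put $\phi=f+\epsilon^2$ and $g_0=g'(0)=2/\sqrt\pi$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $a,\sigma,I_0$ and may change from line to line.

### 2.1. The infinite society

Let $Q_N(t,s)=N^{-1}\sum_jv_j(t)v_j(s)$ and $k_N(t,s)=ae^{-\gamma(t-s)}Q_N(t,s)$. By Eq. (2),

$$\Big|h_i(t)-\int_0^tk_N(t,s)v_i(s)\,ds\Big|\le\frac{at}N. \tag{4}$$

As noted in [5, 9], each agent therefore feels its own past through a common kernel. Given a bounded kernel $k$ and an extra input $b$, define a *test agent* $u=u[k,b]$, $v=g(u)$, by

$$u(t)=U(t)+\int_0^te^{-(t-r)}\Big[b(r)+\int_0^rk(r,s)v(s)\,ds\Big]dr, \tag{5}$$

where $U(t)=\int_0^te^{-(t-s)}(I\,ds+\sigma\,dB)$. Brackets denote the average over its signs $\xi^\mu$ and its noise, and $b=0$ unless specified. The *infinite society* is defined by

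$$k(t,s)=ae^{-\gamma(t-s)}Q(t,s),\qquad Q(t,s)=f+(1-f)\langle v(t)v(s)\rangle. \tag{6}$$

The overlaps and the susceptibility of a test agent are

$$m^\mu(t)=\langle\xi^\mu v(t)\rangle,\qquad\chi(t)=\langle g'(u(t))\rangle.$$

The susceptibility measures the proportion of agents who are undecided.

**Lemma 1.** *Eq. (6) has a unique solution. Let $N\to\infty$, with the committed fraction and the forgetting rate converging to $f$ and $\gamma$. Then $Q_N\to Q$, and each free agent converges to the test agent with the same inputs. Both limits hold in mean, uniformly over bounded times.*

**Lemma 2.** *Let $k\ge0$ be a bounded deterministic kernel.*

*(i) If $b\le b'$, where these inputs may be random, then*
$$u[k,b'](t)-u[k,b](t)\ge\int_0^te^{-(t-r)}(b'-b)\,dr.$$

*(ii) We have $\langle v(t)v(s)\rangle\ge m^0(t)m^0(s)$ and $m^0\ge0$. For $t\ge1$, $m^0(t)\ge c\,\epsilon\chi(t)^2$.*

*(iii) A deterministic input $b$ changes $\langle v(t)\rangle$ by at most $\|b\|_{L^2[0,t]}/\sigma$.*

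*In particular, the infinite society satisfies*

$$Q(t,s)\ge f+(1-f)\,m^0(t)m^0(s)\ge0. \tag{7}$$

Both lemmas are proved in Appendix A. Eq. (7) says that, whatever the signs of its couplings, an agent is always pushed towards its own past opinions.

## 3. How much attention a society can pay

Suppose that we give an agent a small push. Each time the agent is undecided, the push alters its opinion. The change is recorded in its ties and returns as a larger push. The response thus grows exponentially in the time spent undecided. By Lemma 2(iii), however, the mean response grows at most polynomially in time. The following lemma turns this into an inequality. We write $\ell(L)=\log(1+aL^{3/2}/\sigma)$.

**Lemma 3.** *Let $k\ge0$. Suppose that $k(t,s)\ge e^{-\gamma(t-s)}\psi(t)\psi(s)$ for $t_0\le s\le t\le t_0+L$, where $\psi$ is deterministic and $0\le\psi\le\bar\psi\le\sqrt a$. With $\omega=1+g_0\bar\psi^2$,*

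$$\int_{t_0}^{t_0+L}\chi(t)\psi(t)\int_{t_0}^te^{-\omega(t-s)}\psi(s)\,ds\,dt\le\gamma L+\ell(L). \tag{8}$$

*If $\psi^2=\kappa>0$ is constant, this gives*

$$\int_{t_0}^{t_0+L}\chi\,dt\le g_0+\Big(g_0+\frac1\kappa\Big)\big(\gamma L+\ell(L)\big). \tag{9}$$

*Proof.* Apply the input $b=\lambda\psi(t)e^{-\gamma(t-t_0)}$ on the window, and let $y=\partial_\lambda u$ at $\lambda=0$. By Lemma 2(i), $y\ge0$. Define

$$X(t)=e^{-\gamma(t-t_0)}+\int_{t_0}^te^{-\gamma(t-s)}\psi(s)g'(u(s))y(s)\,ds>0.$$

Differentiating Eq. (5) gives $\dot y\ge-y+\psi X$, while $\dot X=\psi g'(u)y-\gamma X$. The ratio $q=y/X$ starts from zero and obeys

$$\dot q\ge\psi-q-g_0\bar\psi\,q^2.$$

Let $q_*(t)=\int_{t_0}^te^{-\omega(t-s)}\psi(s)ds$, so that $q_*\le\bar\psi$. Whenever $q<q_*$ we have $\dot q\ge\psi-\omega q\ge\dot q_*$. Hence $q\ge q_*$ throughout, and

$$\log X(t_0+L)=\int\psi g'(u)q\,dt-\gamma L\ge\int\psi g'(u)q_*\,dt-\gamma L.$$

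By Lemma 2(iii) and Fatou's lemma, $\langle g'(u)y\rangle\le\sqrt{aL}/\sigma$ on the window. Therefore $\langle X(t_0+L)\rangle\le1+aL^{3/2}/\sigma$, and Jensen's inequality gives Eq. (8). For constant $\psi$, the left side of Eq. (8) is at least $(\kappa/\omega)(\int\chi\,dt-g_0)$. ∎

**Theorem 1.** *Consider the infinite society with any schedule. If $f>0$, then Eq. (9) holds on every window with $\kappa=af$. If $\phi>0$, then for every integer $T\ge2$,*

$$\frac1T\int_0^T\chi\,dt\le C\Big(\frac{\gamma+T^{-1}\log T}{\phi}\Big)^{1/6}. \tag{10}$$

*Proof.* The first claim follows from Eq. (7). Together with $\chi\le g_0$, it implies Eq. (10) when $f\ge\phi/2$.

Otherwise $\epsilon^2\ge\phi/2$. By Eq. (7) and Lemma 2(ii), we may take $\psi=c\epsilon\chi^2$ on $[1,T]$. In Eq. (8), keep only the pairs $s,t$ in a common unit interval, and use $\chi(s)^2\ge\chi(s)^3/g_0$. By Jensen's inequality the left side is at least

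$$c\epsilon^2\sum_{j=1}^{T-1}\Big(\int_j^{j+1}\chi^3dt\Big)^2\ge c\epsilon^2(T-1)\Big(\frac1{T-1}\int_1^T\chi\,dt\Big)^6.$$

The interval $[0,1]$ adds at most $g_0/T$ to the time average. ∎

The bound (9) does not depend on the intensity of the news. For $\gamma=0$, which is the limit of the extensive scaling, it allows a total susceptibility of only $O(f^{-1}\log t)$ up to time $t$.

## 4. The tipping point

We describe the state of the society by its *rigidity*

$$\rho(t)=\frac1{\theta(t)}\int_0^te^{-\gamma(t-s)}Q(t,s)^2ds\in[0,1].$$

This is the share of the memory occupied by the present opinion pattern. A rigidity close to one has two consequences.

First, the couplings store essentially one pattern. The numbers $NJ_{ij}/(a\theta)$ lie in $[-1,1]$, and the mean of their products with $v_iv_j$ tends to $\rho$. Their mean square distance from $v_iv_j$ is therefore at most $2(1-\rho)$ in the limit.

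Second, new items are ignored. If item $\mu$ has not appeared before time $t-\Delta_0$, and $\theta(t)\ge2\Delta_0$, then

$$|m^\mu(t)|\le4\,(1-\rho(t)). \tag{11}$$

To see this, we use the elementary inequalities

$$|x-y|\le1-xy\le(1-xz)+(1-yz),\qquad x,y,z\in[-1,1]. \tag{12}$$

For $s\le t-\Delta_0$ we have $m^\mu(s)=0$, so $|m^\mu(t)|\le\langle1-v(t)v(s)\rangle\le2(1-Q(t,s)^2)$. Integrating over these $s$ with weight $e^{-\gamma(t-s)}$ gives Eq. (11).

### 4.1. A society that freezes

**Theorem 2.** *There is a constant $\Lambda=\Lambda(a,\sigma,I_0)$ with the following property. Suppose that $\phi>0$ and $\phi\ge\Lambda\gamma$, and let $T=\lceil\Lambda\phi^{-1}\log(2/\phi)\rceil$. Then, for every schedule and all $t\ge T$, the infinite society has $\rho(t)\ge0.98$ and*

$$1-\rho(t)\le\frac{Te^{-\gamma(t-T)}+C\log^3\theta(t)}{\theta(t)}. \tag{13}$$

The proof is in Appendix B. It shows that a society with low susceptibility must be rigid, and that a rigid society then acts as its own committed minority.

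By Eq. (11), the long-run overlap with a fresh item is $O(\gamma\log^3(1/\gamma))$. For $\gamma=0$ it tends to zero, however small $\phi>0$ is. The minority does not convert the others to its own view. The law of $u(t)$ is symmetric, so the free agents form two camps of equal size. Committed agents with opposite opinions do not cancel, because only their total fraction enters Eq. (6).

### 4.2. A society that keeps listening

**Theorem 3.** *Consider the infinite society with fresh news and $\Delta_0\ge2$. There are $c_*,I_*>0$, depending only on $a,\sigma,\Delta_0$, with the following property. If $I_0\ge I_*$ and $\phi\,\theta(T)\le c_*I_0$, then for $0<t\le T$ we have $\rho(t)\le I_0/(4a\theta(t))$, and*

$$m^\mu(t)\ge\mathrm{erf}\Big(\frac{I_0}{3\sqrt{1+\sigma^2}}\Big)\quad\text{whenever }(\mu-1)\Delta_0+2\le t\le\mu\Delta_0. \tag{14}$$

*In particular, these bounds hold for all times if $\phi\le c_*I_0\gamma$.*

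The proof is in Appendix C. For such news, Theorems 2 and 3 give opposite behaviours as $\gamma\to0$. The long-run rigidity tends to zero if $\phi\le c_*I_0\gamma$, and to one if $\phi\ge\Lambda\gamma$. In this sense the critical minority and the critical slant are

$$f_c\asymp\gamma,\qquad\epsilon_c\asymp\sqrt\gamma.$$

Since $\theta(T)\le T$, Theorem 3 also shows that the society follows the news until time $c_*I_0/\phi$. The freezing time in Theorem 2 is thus optimal up to its logarithm.

## 5. A finite society with extensive memory

So far we have taken $N\to\infty$ first. We now consider Eqs. (1)–(3) directly in the scaling of [6], with a committed fraction that may vanish as $N$ grows.

**Theorem 4.** *Fix $a,\sigma,I_0,\gamma_0>0$. Let $\gamma=\gamma_0/N$, $\epsilon=0$ and $N^{15/16}\le n\le N/2$. The following statements hold with probability tending to one as $N\to\infty$.*

*(a) For fresh news with $\Delta_0\ge2$ and $I_0\ge I_*$, the overlaps averaged over the free agents satisfy Eq. (14), up to an error $o(1)$, for all $t\le c_*I_0N/n$.*

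*(b) For any given schedule, all but $o(N)$ agents keep the sign of their opinion throughout the interval*

$$\frac Nn\log^2N\le t\le e^{c'N},$$

*where $c'>0$ depends only on $a,\sigma,I_0,\gamma_0$.*

The proof is in Appendix D. Under the assumptions of (a), the society listens to about $N/n$ items, up to logarithms, and then stops. This happens long before it has received the order of $N$ items that its memory could hold.

## 6. Conclusions

We have shown that the slow forgetting which gives a society a large storage capacity also makes it easy to freeze. In an infinite society receiving strong fresh news, the committed fraction needed is of the order of the inverse memory time. The slant needed is of the order of its square root. In the extensive scaling, a vanishing fraction of committed agents suffices at finite $N$.

Two questions remain open. The constants in Theorems 2 and 3 do not match, and we have not shown that there is a single sharp threshold between them. Also, substituting $\gamma=\gamma_0/N$ in $f_c\asymp\gamma$ suggests that a *bounded number* of committed agents can freeze a society of any size. We have not proved this. The exponent $15/16$ is not optimized, but below $n\approx\sqrt N$ chance overlaps can make $Q_N$ negative, and a new argument will be needed.

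## Appendix A. The infinite society and its order structure

*Proof of Lemma 1.* Consider kernels bounded by $a$ on a time interval $[0,T]$. Gronwall's inequality applied to Eq. (5) gives, path by path,

$$|u[k',b](t)-u[k,0](t)|\le C_T\int_0^t\Big(|b(r)|+\int_0^r|k'-k|(r,s)\,ds\Big)dr. \tag{A.1}$$

Hence the iteration of Eq. (6) converges to a unique fixed point. It is continuous because the paths are.

Let $\bar u_i$ be the test agent with this kernel and the inputs of agent $i$. The $\bar u_i$ are independent, so

$$\mathbb E|Q_N-Q|(t,s)\le o(1)+2g_0\sup_{r\le t}\mathbb E|u_i-\bar u_i|(r).$$

Combining this with Eqs. (4) and (A.1), and applying Gronwall's inequality, proves convergence. This is the usual coupling argument [13]. ∎

*Proof of Lemma 2.* (i) When $k\ge0$, every Picard iterate of Eq. (5) is nondecreasing in $b$ and in the path $U$, and so is the solution. Inserting $u[k,b']\ge u[k,b]$ in Eq. (5) gives the claim.

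(ii) Harris' inequality [14] states that two bounded nondecreasing functions of finitely many independent real variables have nonnegative covariance. The opinion $v(t)$ is a nondecreasing, odd and continuous functional of $U$. If we replace $B$ by a piecewise linear interpolation, $U$ becomes a nonnegative combination of finitely many independent variables. It converges uniformly as the mesh is refined. We may therefore apply the inequality conditionally on $\xi^0$. By oddness, $\langle v(t)\mid\xi^0\rangle=\xi^0m^0(t)$, which gives the first claim.

Let $u^\pm$ be the solutions with $\xi^0=\pm1$. By (i), $u^+-u^-\ge2\epsilon(1-e^{-t})$, so $m^0=\frac12\langle g(u^+)-g(u^-)\rangle\ge0$. For $t\ge1$ the gap is at least $\epsilon$. Since $(|u|+1)^2\le2u^2+2$,

$$g(u^+)-g(u^-)\ge\epsilon g_0e^{-(|u^\pm|+1)^2}\ge c\epsilon\,g'(u^\pm)^2$$

for both signs. Averaging gives $m^0\ge c\epsilon\langle g'(u)^2\rangle\ge c\epsilon\chi^2$.

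(iii) The input $b$ amounts to shifting $B$ by $\sigma^{-1}\int b$. By the Cameron–Martin theorem, the relative entropy of the two laws is $\|b\|_2^2/(2\sigma^2)$. Pinsker's inequality gives the claim, since $|v|\le1$.

Finally, by (ii), iterating Eq. (6) from $k=0$ produces only nonnegative kernels. The fixed point is thus nonnegative, and (ii) gives Eq. (7). ∎

## Appendix B. Freezing

### B.1. Energy balance

Define

$$\mathcal D(t)=\theta(t)(1-\rho(t))=\int_0^te^{-\gamma(t-s)}\big(1-Q(t,s)^2\big)ds.$$

Define $\mathcal D_N$ in the same way from $Q_N$, and let $\chi_N=\mathbb E\,g'(u_i)$ for a free agent $i$. The function $\Omega(x)=x\log(eg_0/x)$ is increasing and concave on $[0,g_0]$, and $\Omega(g'(u))=(1+u^2)g'(u)$.

**Lemma 4.** *For $t\ge t_0\ge0$,*

$$\mathbb E\mathcal D_N(t)\le e^{-\gamma(t-t_0)}\mathbb E\mathcal D_N(t_0)+C\Big(1+\frac{\theta(t)}N\Big)+C\int_{t_0}^te^{-\gamma(t-s)}\Omega(\chi_N(s))\,ds. \tag{B.1}$$

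*The same inequality holds for $\mathcal D$ and $\chi$, without the term $\theta/N$.*

*Proof.* We adapt the energy function of [12]. Let

$$\Phi=\frac1{2N}\sum_{i\ne j}J_{ij}v_iv_j,\qquad G=\frac1N\sum_{i\text{ free}}\int_0^{u_i}xg'(x)\,dx,\qquad Z=\frac a2\theta-\Phi+G.$$

We have $0\le G\le g_0/2$, and Eq. (2) gives

$$\Phi=\tfrac a2(\theta-\mathcal D_N)+O(a\theta/N). \tag{B.2}$$

Hence $|Z-\frac a2\mathcal D_N|\le C(1+\theta/N)$.

The function $\Phi$ is linear in each $v_i$, and $g''(u)=-2ug'(u)$. With $z_i=h_i-u_i$, Itô's formula gives the drift of $Z$ as

$$-\gamma(Z-G)+\frac a2\Big(1-\frac1{N^2}\sum_{i\ne j}v_i^2v_j^2\Big)-\frac1N\sum_{i\text{ free}}g'(u_i)\Big[z_i^2+(I_i-\sigma^2u_i)z_i-\frac{\sigma^2}2\Big].$$

The martingale part has bounded integrands on bounded time intervals.

Completing the square shows that the bracket is at least $-C(1+u_i^2)$. Also $1-v_i^2v_j^2\le(1-v_i^2)+(1-v_j^2)$, and $1-g(u)^2\le2e^{-u^2}$. By Jensen's inequality,

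$$\frac d{dt}\mathbb EZ\le-\gamma\,\mathbb EZ+C\gamma+\frac CN+C\,\Omega(\chi_N).$$

Integration gives Eq. (B.1), and Lemma 1 gives its limit. ∎

### B.2. The point of no return

**Lemma 5.** *There is $\theta_*=\theta_*(a,\sigma,I_0)\ge3$ with the following property. If $\theta(t_0)\ge\theta_*$ and $\rho(t_0)\ge0.99$, then for all $t\ge t_0$ we have $\rho(t)>0.98$ and*

$$\mathcal D(t)\le e^{-\gamma(t-t_0)}\mathcal D(t_0)+C\log^3\theta(t). \tag{B.3}$$

*Proof.* Let $t_1\le\infty$ be the first time after $t_0$ at which $\rho=0.98$. Take $t_0\le s\le t\le t_1$ with $t-s\le\theta(s)$. For $r\le s$, Eq. (12) and $0\le Q\le1$ give

$$1-Q(t,s)\le\big(1-Q(t,r)^2\big)+\big(1-Q(s,r)^2\big).$$

Integrate over $r$ with weight $e^{-\gamma(s-r)}$. Since $\gamma(t-s)\le1$ and $\theta(t)\le2\theta(s)$,

$$\theta(s)(1-Q(t,s))\le e\,\mathcal D(t)+\mathcal D(s)\le0.02\,(2e+1)\,\theta(s).$$

Thus $Q(t,s)\ge1/2$ for all such pairs.

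Now fix a finite $t\le t_1$. Divide $[t_0,t]$ into windows with endpoints $s_0=t_0$ and $s_{j+1}=s_j+\theta(s_j)$, truncating the last one. On each window Eq. (9) applies with $\kappa=a/2$, and gives $\int\chi\le C\log\theta(t)$. Moreover,

$$\Omega(x)\le(1+\log\theta(t))\,\big(x+g_0/\theta(t)\big),$$

as one sees by comparing $x$ with $g_0/\theta(t)$. Each window therefore has $\int\Omega(\chi)\le C\log^2\theta(t)$.

While $s_j\le1/\gamma$ we have $s_{j+1}\ge\frac32s_j$, so there are at most $C\log\theta(t)$ such windows. Later complete windows have length at least $1/(2\gamma)$, so their discount factors in Eq. (B.1) have a bounded sum. This proves Eq. (B.3) up to time $t_1$.

If $t_1$ were finite, we would obtain $0.02\,\theta(t_1)\le0.01\,\theta(t_1)+C\log^3\theta(t_1)$. This is false when $\theta_*$ is large. ∎

### B.3. Proof of Theorem 2

Let $\bar\chi=T^{-1}\int_0^T\chi\,dt$. By Eq. (10) and the choice of $T$, we have $\bar\chi\le C(\Lambda^{-1}\log\Lambda)^{1/6}$ for large $\Lambda$. Also $\theta(T/2)\ge\theta(T)/2\ge c\Lambda$, because $\phi\le3/2$.

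Apply Lemma 4 from time zero and integrate over $t$. By concavity of $\Omega$,

$$\int_{T/2}^T\mathcal D(t)\,dt\le CT+CT\,\theta(T)\,\Omega(\bar\chi).$$

Hence some $t_0\in[T/2,T]$ satisfies $1-\rho(t_0)\le C/\theta(T)+C\Omega(\bar\chi)$. For large $\Lambda$, the hypotheses of Lemma 5 hold at $t_0$. Since $\mathcal D(t_0)\le t_0\le T$, Eq. (B.3) gives Eq. (13). ∎

## Appendix C. Following the news

In this appendix constants depend on $a,\sigma,\Delta_0$, but not on $I_0$. For later use we allow any continuous kernel on $[0,T]$ such that $0\le k\le a$ and

$$k(t,s)\le ae^{-\gamma(t-s)}\big(2f+\langle v(t)v(s)\rangle\big), \tag{C.1}$$

where $v$ is the opinion of its test agent. The solution of Eq. (6) is such a kernel. We show that, under the assumptions of Theorem 3, $\int_0^tk(t,s)ds\le I_0/4$ for $t\le T$, and we deduce Eq. (14).

### C.1. The continuity argument

For a nonnegative matrix, let $\|\cdot\|$ be the supremum of its row and column sums. This norm is submultiplicative. Fix $\tau\le T$, and set $k(t,s)=0$ for $t>\tau$ and for $t<s$. This does not affect the test agent before time $\tau$. Define the lower triangular matrices

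$$K_{li}=\sup_{s\in S_i}\int_{S_l}k(t,s)\,dt,\qquad M_{li}=e^{-\Delta_0(l-i)}\mathbf 1_{l\ge i}.$$

For a small $\delta>0$, consider the inequalities

$$\sup_t\int k(t,s)\,ds\le I_0/4,\qquad\|K\|\le\delta I_0. \tag{C.2}$$

Their left sides are continuous in $\tau$ and vanish at $\tau=0$. It therefore suffices to show that Eq. (C.2) implies the same bounds with the right sides halved. We assume Eq. (C.2) and $I_0\ge7$. The constants below do not depend on $\delta$.

### C.2. The influence of one item

Let $\mathcal F_l$ be generated by $\xi^0,\dots,\xi^l$ and the noise up to time $l\Delta_0$. The social field and the slant together are at most $I_0/2$ in absolute value. In slot $l$ the drift of $\xi^lg(u)$ is thus at least

$$\tfrac12I_0\,g'(u)-(1+\sigma^2)|u|g'(u).$$

Since $g$ and $ug'(u)$ are bounded, we obtain, whatever the state at the start of the slot,

$$\Big\langle\int_{S_l}g'(u)\,dt\ \Big|\ \text{the past of slot }l\Big\rangle\le\frac C{I_0}. \tag{C.3}$$

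Now resample the sign and the noise increments of slot $j$, obtaining a second trajectory $u',v'$. At the end of that slot, $|u-u'|\le I_0\Gamma$, where

$$\Gamma=3+\sigma\Big|\int_{S_j}e^{-(j\Delta_0-s)}d(B-B')\Big|,\qquad\langle\Gamma^2\rangle\le C.$$

For $\lambda\in[0,1]$, restart the dynamics at time $j\Delta_0$ from $\lambda u+(1-\lambda)u'$, with remembered opinions $\lambda v+(1-\lambda)v'$. Call the result $u^\lambda,v^\lambda$. Eq. (C.3) applies to it in every slot $l>j$.

Put $y=\partial_\lambda u^\lambda$ and $W_l=\int_{S_l}|\partial_\lambda v^\lambda|\,dt$, so that $W_j\le2\Delta_0$. For $t\in S_l$ with $l>j$, Eq. (5) gives

$$|y(t)|\le e^{\Delta_0}\Big(I_0\Gamma M_{lj}+\sum_{j\le i<l}(MK)_{li}W_i\Big)+ag_0\int_{(l-1)\Delta_0}^t|y|\,ds.$$

By Gronwall's inequality,

$$\sup_{S_l}|y|\le Y_l:=C\Big(I_0\Gamma M_{lj}+\sum_{j\le i<l}(MK)_{li}W_i\Big). \tag{C.4}$$

The quantity $Y_l$ is known before slot $l$ begins. Let a bar denote the average over all slots after $j$. Then Eq. (C.3) gives $\bar W_l\le C\bar Y_l/I_0$. Consequently, for all $l\ge j$,

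$$\bar W_l\le C\Gamma M_{lj}+\sum_{j\le i<l}P_{li}\bar W_i,\qquad P=CMK/I_0.$$

For small $\delta$ we have $\|P\|\le C\delta\le1/2$. Let $w=C(1-P)^{-1}M$. Then

$$w=CM+F,\qquad F=Pw,\qquad\|w\|\le C,\qquad\|F\|\le C\delta.$$

Induction on $l$ gives $\bar W_l\le\Gamma w_{lj}$, and then $\bar Y_l\le CI_0\Gamma w_{lj}$.

Consider the martingale differences

$$d_j(t)=\langle v(t)\mid\mathcal F_j\rangle-\langle v(t)\mid\mathcal F_{j-1}\rangle=\langle v(t)-v'(t)\mid\mathcal F_j\rangle.$$

Integrate the preceding bounds over $\lambda$, and use also $|d_j|\le2$. With $\Gamma_j=\langle\Gamma\mid\mathcal F_j\rangle$, we get

$$\int_{S_l}|d_j|\,dt\le\Gamma_jw_{lj},\qquad\sup_{S_l}|d_j|\le\Gamma_jz_{lj},\qquad z_{lj}=\min(2,CI_0w_{lj}). \tag{C.5}$$

Since the entries of $M$ decay exponentially, $\|z\|\le C(\log I_0+\delta I_0)$.

The slant is treated in the same way, by differentiating with respect to $\xi^0\in[-1,1]$. In Eq. (C.4), the source $I_0\Gamma M_{lj}$ is replaced by $\epsilon$. This gives $\langle W_l\rangle\le C\epsilon/I_0+\sum_{i<l}P_{li}\langle W_i\rangle$. Hence $\langle W_l\rangle\le C\epsilon/I_0$ and $\langle Y_l\rangle\le C\epsilon$, so that $m^0(t)\le C\epsilon$.

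### C.3. Proof of Theorem 3

By orthogonality of martingale differences,

$$\langle v(t)v(s)\rangle=m^0(t)m^0(s)+\sum_{j\ge1}\langle d_j(t)d_j(s)\rangle.$$

Eq. (C.1) therefore gives, for $s\le t\le\tau$,

$$k(t,s)\le C\phi\,e^{-\gamma(t-s)}+a\sum_j\langle|d_j(t)d_j(s)|\rangle. \tag{C.6}$$

Integrating over $s$ and using Eq. (C.5),

$$\sup_t\int k(t,s)\,ds\le C\phi\theta(T)+C\|z\|\|w\|\le C\big(\phi\theta(T)+\log I_0+\delta I_0\big).$$

Next we bound $K$. The first term in Eq. (C.6) contributes at most $C(1+\phi\theta(T))$ to $\|K\|$. The second contributes to $K_{li}$, for $l\ge i$, at most

$$C\sum_{j\le i}w_{lj}z_{ij}\le CM_{li}+C(Fz^{\mathsf T})_{li},$$

where we used $z_{ij}\le2$ for the part $CM$ of $w$. Hence

$$\|K\|\le C(1+\phi\theta(T))+C\delta(\log I_0+\delta I_0).$$

Choose first $\delta$ small, then $c_*$ small compared with $\delta$, and finally $I_*$ large. Both bounds in Eq. (C.2) are then halved, so Eq. (C.2) holds for $\tau=T$.

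For the infinite society, $a\theta\rho\le\int k\,ds\le I_0/4$, because $0\le Q\le1$. Finally, at least two time units after the start of slot $\mu$, Eq. (5) gives

$$\xi^\mu u(t)\ge(1-2e^{-2})I_0-I_0/4-1+\zeta\ge I_0/3+\zeta,$$

where $\zeta$ is a centred Gaussian of variance at most $\sigma^2/2$. Eq. (14) follows from the identity $\langle\mathrm{erf}(x+\zeta)\rangle=\mathrm{erf}\big(x/\sqrt{1+2\langle\zeta^2\rangle}\big)$. ∎

## Appendix D. The finite society

We work under the assumptions of Theorem 4, and constants may also depend on $\gamma_0$. Put $T=N^{1/15}$, so that $fT\ge N^{1/240}$.

### D.1. Comparison with a test agent

On this time scale the Gronwall bound (A.1) is too weak. We use order instead, by enclosing the agents between trajectories taken from a finite family. In the next lemma, the realized kernel $k_N$ is treated as a fixed kernel for a new, independent test agent.

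**Lemma 6.** *With probability tending to one, the following holds for all $s\le t\le T$. We have $Q_N(t,s)\ge f/2$. Moreover, the averages over the free agents of $v_i(t)v_i(s)$ and $g'(u_i(t))^2$ are within $C/T$ of the corresponding averages for $u[k_N,0]$. For fresh news with $\Delta_0\ge2$, the same holds for $\xi_i^\mu v_i(t)$ with $\mu\le T$.*

*Proof.* Let $\eta=T^{-5/2}$, and divide $[0,T]$ into cells of length $\eta^2/\log^2N$. There are $O(T^6\log^2N)$ grid times $t_m$.

With probability tending to one, every $B_i$ stays below $T$ in absolute value and oscillates by at most $\eta$ on every cell. All drifts are then $O(T)$. Hence each $v_i$ oscillates by at most $C\eta$ on a cell, and $k_N$ by at most $C\eta$ on a product of two cells.

Let $\mathcal K$ be the family of kernels that are constant on products of cells, with values in $\eta\mathbb Z\cap[0,a]$. Then $\log|\mathcal K|\le CT^{12}\log^5N$. Put $\beta=C_1\eta T$, with $C_1$ a large constant. For $\hat k\in\mathcal K$, use the inputs of agent $i$ to define

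$$\hat u_i=u_i[\hat k,0],\qquad u_i^\pm=u_i[\hat k,\pm\beta].$$

For fixed $\hat k$, these triples are independent over $i$. By Lemma 2(iii),

$$\langle v^+(t)-v^-(t)\rangle\le2\beta\sqrt T/\sigma\le C/T. \tag{D.1}$$

Consider, at grid times, the empirical averages of $v_i^+-v_i^-$ and of the observables of the lemma evaluated on $\hat u_i$. By Hoeffding's inequality, each differs from its mean by more than $1/T$ with probability at most $2e^{-cN/T^2}=2e^{-cT^{13}}$. By a union bound, with probability tending to one no such deviation occurs for any $\hat k\in\mathcal K$. We work on the intersection of this event with the previous one.

We show by induction that $Q_N\ge0$ at all pairs of grid times. This holds at time zero. Suppose that it holds up to $t_m$. Round $k_N$ down at these grid points, to obtain $\hat k\in\mathcal K$ with $|k_N-\hat k|\le C\eta$ up to time $t_{m+1}$.

By Eq. (4), on this interval $u_i=u_i[\hat k,b_i]$ for a random input with $|b_i|\le C\eta T+aT/N\le\beta$. Lemma 2(i) places both $u_i$ and $\hat u_i$ between $u_i^-$ and $u_i^+$. By Eq. (D.1), the empirical average of $|v_i-\hat v_i|$ is at most $C/T$ at grid times up to $t_{m+1}$. Since $\langle\hat v(t)\hat v(s)\rangle\ge0$ by Lemma 2(ii), we get $Q_N\ge f-C/T>0$ at these times. This completes the induction.

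For the final $\hat k$, the test agent $u[k_N,0]$ also lies between $u[\hat k,-\beta]$ and $u[\hat k,\beta]$. All the observables are Lipschitz in the opinions; in particular $d(g'^2)/dg=2g''$ is bounded. The stated comparisons therefore hold at grid times. Moving within a cell changes the empirical averages and the test averages by $O(\eta)$, which gives the claims at all times. ∎

### D.2. Proof of Theorem 4(a)

On the event of Lemma 6, the kernel $k_N$ is continuous, lies in $[0,a]$, and satisfies Eq. (C.1), because $C/T\le f$. Apply Appendix C up to time $c_*I_0/f$, which is less than $T$ for large $N$. The test agent satisfies Eq. (14), and Lemma 6 transfers this bound to the free agents. ∎

### D.3. Proof of Theorem 4(b)

Let $T_1=f^{-1}\log^2N$, which is less than $T$ for large $N$. On the event of Lemma 6, Eq. (9) applies to $k_N$ with $\kappa=af/2$. The susceptibility of the test agent, averaged over $[0,T_1]$, is thus at most $C/\log N$.

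Using $g'^2\le g_0g'$, Lemma 6 and the Cauchy–Schwarz inequality, we get $T_1^{-1}\int_0^{T_1}\chi_N\,dt\to0$. Lemma 4 then gives $\mathbb E\mathcal D_N(T_1)=o(T_1)$, while $\theta(T_1)\sim T_1$.

Let $s_i$ be the sign of $v_i(T_1)$, and define

$$x_{ij}(t)=\frac{Ns_is_jJ_{ij}(t)}{a\theta(t)}\in[-1,1].$$

By Eq. (B.2), the average over pairs of $1-x_{ij}|v_iv_j|$ at time $T_1$ tends to zero in probability. Each of these terms is at least $\frac12(1-x_{ij})$, and at least $1-|v_i|$. By Markov's inequality, with probability tending to one there is a set $\mathcal S$ of $N-o(N)$ agents, each satisfying

$$|v_i(T_1)|\ge g(3),\qquad\frac1N\sum_{j\ne i}\big(1-x_{ij}(T_1)\big)\le0.1.$$

Let $t''$ be the first time after $T_1$ at which a free agent in $\mathcal S$ has $s_iu_i=2$. Until then, $s_is_jv_iv_j\ge g(2)^2>0.99$ for all $i,j\in\mathcal S$. Each $x_{ij}(t)$ is a convex combination of $x_{ij}(T_1)$ and these products, with weights that do not depend on the pair. So the bound $0.1$ persists for the sum over $j\in\mathcal S$.

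Using $xy\ge x+y-1$ for $x,y\le1$, we obtain for $i\in\mathcal S$ and $T_1\le t\le t''$

$$s_ih_i=\frac{a\theta}N\sum_{j\ne i}x_{ij}s_jv_j\ge a\theta\,\big(1-0.1-0.01-o(1)\big).$$

For large $N$, the drift of $s_iu_i$ is therefore at least $\nu(t)=a\theta(t)/2$ whenever $s_iu_i\le3$.

Suppose that $t''$ is finite. Let $i$ be the agent that reaches the level 2, and let $t'\ge T_1$ be its last visit to the level 3 before $t''$. Then

$$\sigma|B_i(t'')-B_i(t')|\ge1+\int_{t'}^{t''}\nu\,dt. \tag{D.2}$$

Divide $[T_1,\infty)$ into consecutive deterministic intervals, on each of which $\int\nu\,dt=1$. At most $2+\int_{t'}^{t''}\nu\,dt$ of them are needed to cover $[t',t'']$. By Eq. (D.2), $\sigma B_i$ oscillates by at least $1/2$ on one of these.

For an interval starting at time $t$, such an oscillation has probability at most $Ce^{-c\theta(t)}\le Ce^{-c\min(t,N)}$. At most $CN$ intervals start in each unit of time. Summing over agents and over intervals that start before $e^{c'N}$, the probability of any such oscillation is at most

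$$CN^2\big(e^{-cT_1}+e^{(c'-c)N}\big).$$

This tends to zero for $c'<c$, because $T_1\ge\log^2N$. With probability tending to one, no agent in $\mathcal S$ changes sign between $T_1$ and $e^{c'N}$. ∎
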